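# Typical versus Average Success of the Unit-Propagation Search Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability $P(F)$ that the Unit-Clause algorithm solves a given formula $F$ is studied as a random variable, $F$ being drawn with independent clauses on $N$ variables. For random 2-SAT at ratio $\alpha<1$, we show that $P(F)$ has a non-degenerate limit law, and we compute its variance in closed form. When $\alpha\to1$ after the infinite $N$ limit, the first three moments vanish with exponents $1/4$, $5/12$ and $11/20$, while the typical value vanishes with an exponent $\kappa\in[1/3,1/2]$. We also treat the critical window itself. If the density of 2-clauses is $1+O(N^{-1/3})$, then, whatever the densities of longer clauses, $P(F)$ is with high probability below its mean by a factor of at least $N^{1/96-o(1)}$. In the power law class of Deroulers and Monasson, the average is therefore carried by rare formulas. For critical 2-SAT it is of order $N^{-1/12}$, but a typical formula requires at least $N^{3/32-o(1)}$ runs.

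## 1 Introduction

A randomized search procedure that sometimes fails can be made reliable by restarting it. The number of runs required is the inverse of the probability of success *on the input at hand*. The analysis of algorithms on random inputs usually yields the average of this probability over inputs, which corresponds to drawing a new input at each run. The two need not be comparable.

An example is the Unit-Clause (UC) algorithm for satisfiability [1]. While the formula contains a clause with a single literal, UC sets this literal to True and simplifies the formula. This is the unit-propagation (UP) rule. Otherwise UC makes a *free choice*: it sets to True a literal chosen uniformly among those of the unset variables. It fails if two opposite unit clauses appear. We write $P(F)$ for the probability, over the free choices only, that UC solves $F$.

Deroulers and Monasson [2,3] studied the average $\mathbb E P(F)$ at the threshold of the algorithm for random $2+p$-SAT, where a fraction $p$ of the clauses have length 3 and the others length 2. By methods of statistical physics they found two universality classes. For $p\ge2/5$ the average is a stretched exponential of $N$. For $p<2/5$ it is a power of $N$, equal to $N^{-1/12}$ for 2-SAT. They also sampled the distribution of $P(F)$ for 3-SAT, and read their data as showing concentration about the average [3, Sect. 3.3].

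We ask whether these critical exponents describe a typical formula. For the power law class they do not. Our first result is that $P(F)$ remains random in the infinite size limit.

**Theorem 1.** *For random 2-SAT at a fixed ratio $\alpha=1-\epsilon\in(0,1)$, $P(F)$ converges in law, as $N\to\infty$, to the random variable $\mathcal P_\alpha$ defined in (9) below. Moreover*

$$\mathbb E\mathcal P_\alpha=\epsilon^{1/4}e^{\alpha/4},\qquad 
\frac{\mathbb E\mathcal P_\alpha^2}{(\mathbb E\mathcal P_\alpha)^2}=\epsilon^{-1/12}\left(\frac{2e^{\sqrt\epsilon-1}}{1+\sqrt\epsilon}\right)^{1/3}.\tag{1}$$

The value of the mean is known [3,4,5]. The relative variance diverges at the threshold, and a whole family of exponents appears.

**Theorem 2.** *There is a random variable $W\in[0,1)$, with $\mathbb EW=1/3$ and $\mathbb EW^2=1/5$, such that the following hold as $\epsilon=1-\alpha\to0$. Quotients are extended by continuity at $W=0$.*

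*(a) For every $\theta>0$,*

$$\mathbb E\mathcal P_\alpha^\theta=\epsilon^{\zeta(\theta)+o(1)},\qquad \zeta(\theta)=\frac14\,\mathbb E\,\frac{1-(1-W)^\theta}{W}.$$

*In particular $\zeta(1)=1/4$, $\zeta(2)=5/12$ and $\zeta(3)=11/20$.*

*(b) In probability,*

$$\frac{\ln\mathcal P_\alpha}{\ln\epsilon}\to\kappa=\frac14\,\mathbb E\,\frac{|\ln(1-W)|}{W},\qquad\text{and}\qquad \frac13\le\kappa\le\frac12 .$$

*(c) The variable $(\ln\mathcal P_\alpha-\mathbb E\ln\mathcal P_\alpha)/\sqrt{|\ln\epsilon|}$ converges in law to a centred Gaussian of variance $\frac14\mathbb E[\ln^2(1-W)/W]\in(0,\infty)$.*

In Theorem 2 the limit $N\to\infty$ is taken first. Our third result holds inside the critical window.

**Theorem 3.** *Let each 2-clause be present independently with probability $(1+O(N^{-1/3}))/(2N)$, and each longer clause independently with an arbitrary probability depending on its length and on $N$. For every $\delta>0$, with probability tending to one,*

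$$P(F)\le N^{-1/96+\delta}\;\mathbb EP(F).$$

*If there are no longer clauses, then $P(F)\le N^{-3/32+\delta}$ with probability tending to one.*

The hypothesis covers the critical window of $2+p$-SAT for all $p\le2/5$, hence the entire power law class. A 2-SAT formula at $\alpha=1$ is satisfiable with probability about $0.906$ [7]. The average suggests that about $N^{1/12}$ runs should solve it, yet with high probability $N^{3/32-\delta}$ runs all fail. Theorem 3 is a one-sided bound, and we do not expect $3/32$ to be optimal.

The mechanism is as follows. UC fails on certain cycles of the formula. On a cycle of $k$ variables, the $2k$ literals compete to be set to True first, and exactly one of them is fatal. On average it wins with probability $1/(2k)$. Near the threshold, however, the trees of implications leading to these literals have very uneven sizes. Two independent runs on the same formula then elect the same winner with probability close to $1/3$, even when $k$ is large. Thus a few cycles are dangerous in every run, and their number fluctuates from one formula to another.

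Section 2 fixes the model. Section 3 derives an exact identity for several runs on one formula. Theorems 1, 2 and 3 are proved in Sections 4, 5 and 6, with two technical steps deferred to the appendices. Section 7 shows that $P(F)$ does not concentrate for 3-SAT either.

## 2 Definitions and overview of known results

### 2.1 Random formulas

For $2\le j\le K$, each clause on $j$ distinct variables belongs to $F$ independently with probability $\rho_j$. Random $2+p$-SAT at ratio $\alpha$ corresponds to

$$\rho_2=\frac{\alpha(1-p)}{2N},\qquad\rho_3=\frac{3\alpha p}{4N^2},$$

and 2-SAT to $p=0$. (In [3] the number of clauses is fixed instead.) The outcome of UC does not depend on the order in which unit clauses are served. We write w.h.p. for "with probability tending to one as $N\to\infty$".

### 2.2 The average probability of success

The average is computed by revealing the formula along the run [1,4]. We need the following version of this argument.

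Call a literal of an unset variable *pending* if it has become a unit clause or has been chosen freely. Call a variable *active* if it is set or has a pending literal. A step consists of a free choice, if nothing is pending, followed by setting one pending literal to True.

At step $t$, a literal $\ell$ of an unset variable is *hit* if $F$ has a clause made of $\ell$, the literal just falsified, and possibly literals falsified earlier. These clauses have not been examined before. The hits are therefore independent, with probability

$$\eta_t=1-\prod_j(1-\rho_j)^{\binom{t-1}{j-2}}.$$

Literals that are hit become pending, and the run is killed when two opposite literals are pending.

The number $R$ of active variables is thus a Markov chain with killing. Let $V_t(R)$ be its probability of survival to the end, starting from $R$ after $t$ steps. Then $\mathbb EP(F)=V_0(0)$, and

$$V_t(R)\text{ is non-increasing in }R.\tag{2}$$

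Indeed, the free choice replaces $R$ with $\max(R,t+1)$. A variable that stays pending survives the step with probability $1-\eta$ and remains active. An inactive variable survives with the larger probability $1-\eta^2$ and may remain inactive. Backward induction on $t$ gives (2).

For 2-SAT we have $\eta_t=\rho_2$. The same chain describes propagation on a system containing each equation $x_i+x_j\equiv b \pmod 2$ independently with probability $\rho_2$. There, propagation succeeds exactly when the system is solvable, since flipping all variables of a connected component preserves the equations.

With probability $(1-\rho_2^2)^{\binom N2}$, no pair of variables carries both equations. Given this, the system is a random graph of edge probability $2\rho_2/(1+\rho_2)$ with uniform right-hand sides. Pittel and Yeum [8, Theorem 1.1] proved that, for edge probability $(1+\lambda N^{-1/3})/N$ with $\lambda$ bounded, such a system is solvable with probability $\sim C(\lambda)N^{-1/12}$, where $C$ is explicit and positive. Hence, for 2-SAT with $\alpha=1+O(N^{-1/3})$,

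$$\mathbb EP(F)=\Theta(N^{-1/12}).\tag{3}$$

### 2.3 Related work

The scaling window of 2-SAT was located in [6]. Ravelomanana [7] recently obtained the limiting probability of satisfiability inside it, and the limit laws of the backbone and spine. He uses several independent sets of about $N^{1/3}$ random unit clauses on one formula, a device close to our replicas. Restarts above the threshold of the algorithm were studied by large deviation methods in [9,10]. We know of no earlier determination of the law of $P(F)$.

Several of our tools are standard. Clocks and local limits are the usual approach to random greedy algorithms [11], and alternating bounds are the usual approach to order-reversing recursions on trees [12]. Products over Poisson numbers of cycles are familiar from small subgraph conditioning [13]. Separating a typical value from a mean by reweighting the disorder is a method from the theory of pinning models [14].

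## 3 Replica framework for the kinetics of search

Sections 3 to 5 concern 2-SAT with $\alpha<1$.

### 3.1 Clocks and loops

A clause $\bar u\vee\ell$ gives the implications $u\to\ell$ and $\bar\ell\to\bar u$. Write $s\leadsto\ell$ if a directed path, possibly empty, leads from $s$ to $\ell$.

Give each literal $s$ an independent exponential clock $c(s)$ of rate one. Going through the literals in increasing order of clocks, call $s$ *selected* if no previously selected literal $s'$ satisfies $s'\leadsto\bar s$. Put

$$t(\ell)=\min\{c(s): s\text{ selected},\ s\leadsto\ell\},\qquad\min\emptyset=\infty .$$

Then $s$ is selected if and only if $c(s)\le t(\bar s)$. Until a contradiction occurs, a selected literal is either already true or a uniform free choice. This realizes UC.

If $s'\leadsto x$ and $s\leadsto\bar x$, then $s'\leadsto\bar s$ and $s\leadsto\bar s'$. So two distinct selected literals never conflict, and UC fails if and only if some selected $s$ satisfies $s\leadsto\bar s$.

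A *loop* of length $k\ge2$ with *tip* $y$ is the set of $k$ clauses of a path

$$y\to z_1\to\dots\to z_{k-1}\to\bar y$$

on $k$ distinct variables. Each loop arises from two such paths, which are mirror images. A simple path from $s$ to $\bar s$ contains a loop: take a minimal subpath joining opposite literals. Conversely, $s\leadsto y\leadsto\bar y$ implies $s\leadsto\bar s$. Therefore

$$\text{UC fails}\iff t(y)<\infty\text{ for the tip }y\text{ of some loop.}\tag{4}$$

### 3.2 The evolution on a tree

The *branch* of a literal $\ell$ is the following random tree formula. It has a Poisson($\alpha$) number of clauses $\bar u\vee\ell$, each on a new variable. The literals $u$ are the *children* of $\ell$. For each child, both $u$ and $\bar u$ carry independent branches.

The literal $\ell$, its children, their children and so on form a Poisson($\alpha$) Galton–Watson tree $I(\ell)$. This tree is finite, although the branch may be infinite.

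Put $[x|x']=x$ if $x\le x'$, and $[x|x']=\infty$ otherwise. The time at which the branch would set $\ell$ to True should satisfy

$$T(\ell)=\min\Big\{c(\ell),\ \min_{u\text{ child of }\ell}\,[T(u)\,|\,T(\bar u)]\Big\}.\tag{5}$$

To solve (5), set $T_0=\infty$. Let $T_{d+1}(\ell)$ be the least $c(s)$, $s\in I(\ell)$, such that $c(s)\le T_d(\bar u)$ for every $u\ne\ell$ on the path from $s$ to $\ell$. Equivalently, $T_{d+1}$ satisfies (5) with $T_d(\bar u)$ in place of $T(\bar u)$. The map $T_d\mapsto T_{d+1}$ reverses order. Hence

$$T_1\le T_3\le\dots\le T_2\le T_0,$$

and any solution of (5) lies between the odd and the even terms.

Write $G_d(\tau)=e^{-g_d(\tau)}=\mathbb P(T_d>\tau)$. For $d\ge1$, $T_d$ is one of the clocks of $I(\ell)$, so it has a bounded density. Since the number of children is Poisson,

$$g_{d+1}(\tau)=\tau+\alpha\int_0^\tau G_d\,G_{d+1}\,dg_{d+1}.\tag{6}$$

Thus $g_{d+1}(\tau)=\int_0^\tau(1-\alpha G_dG_{d+1})^{-1}$. The product $G_dG_{d+1}$ converges as $d\to\infty$, so the odd and even terms have the same limit law.

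The sequence $T_d(\ell)$ therefore converges almost surely. It takes finitely many values, so it is eventually constant. Its limit $T$ solves (5), and $G=e^{-g}=\mathbb P(T>\cdot)$ satisfies

$$d\tau=(1-\alpha G^2)\,dg.\tag{7}$$

### 3.3 Several runs on the same trees

Take $n$ independent branches, and call *winner* the one whose root has the smallest $T$. Let $\xi_n$ be the conditional probability, given the branches but not the clocks, that the first branch wins. By symmetry $\mathbb E\xi_n=1/n$.

Now put $m$ independent sets of clocks, or *replicas*, on the same $n$ branches. Let $B_n$ be the number of distinct winners. Then

$$q_m(n):=\mathbb P(B_n=1)=n\,\mathbb E\xi_n^m .$$

**Lemma 1.** *For fixed $m\ge2$, uniformly in $\alpha<1$,*

$$\mathbb E\xi_n^m-\alpha\,\mathbb E\xi_{n+2}^m=n^{-2}\,\mathbb P(B_n=2)+O(n^{-3}).\tag{8}$$

*For $m=2$ we have exactly $\mathbb E\xi_n^2=n^{-2}+\alpha(1-1/n)\,\mathbb E\xi_{n+2}^2$.*

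*Proof.* Let $\mathbf T$ be the vector of the $m$ times of one branch. Let $\mathbf G(x)$ be the probability that $\mathbf T$ exceeds $x$ in every coordinate. Then $\mathbb E\xi_n^m=\mathbb E\,\mathbf G(\mathbf T)^{n-1}$.

Represent each root clock as the first point of a Poisson process of rate one. Regard the points of this process as vectors whose other $m-1$ coordinates are infinite. Add the vectors $[\mathbf T(u)|\mathbf T(\bar u)]$, computed coordinatewise, for the children $u$ of the $n$ roots. Call all these vectors *sources*. They form a Poisson process, whose points are assigned to the $n$ roots independently and uniformly.

By (5), the winner of a replica is the root that owns the smallest source in that coordinate. Let $J$ be the number of distinct sources that are smallest in some coordinate. Then $B_n$ is the number of distinct values among $J$ independent uniform labels in $\{1,\dots,n\}$. Hence

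$$n\,\mathbb E\xi_n^m=\mathbb E\,n^{1-J}.$$

The event $J=1$ requires a child $u$ whose vector $\mathbf T(u)$ is, in every coordinate, below $\mathbf T(\bar u)$ and below all other sources. The Mecke formula for Poisson processes gives

$$\mathbb P(J=1)=n\alpha\,\mathbb E\big[\mathbf G(\mathbf T)\,\mathbf G(\mathbf T)^{n}\big]=n\alpha\,\mathbb E\xi_{n+2}^m .$$

The left side of (8) therefore equals $\sum_{j\ge2}n^{-j}\,\mathbb P(J=j)$. Since $\mathbb P(J\ne B_n)\le\binom m2/n$, this proves (8). For $m=2$, use $\mathbb P(J=2)=1-\mathbb P(J=1)$. ∎

## 4 The probability of success below the threshold

### 4.1 The infinite size limit

Let $\nu_k$ be Poisson with mean $\alpha^k/2$, and let $\xi_{2k}^{(i)}$ be copies of $\xi_{2k}$, all independent. Define

$$\mathcal P_\alpha=\prod_{k\ge2}\ \prod_{i=1}^{\nu_k}\big(1-\xi_{2k}^{(i)}\big).\tag{9}$$

The expected number of loops of length $k$ in $F$ is

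$$\tfrac12(2\rho_2)^kN(N-1)\cdots(N-k+1)\le\alpha^k/2,$$

which is summable in $k$. We use the standard local description of sparse random structures (see e.g. [15]). The numbers of loops converge jointly to the $\nu_k$. Their neighbourhoods of any fixed radius are w.h.p. disjoint. These neighbourhoods converge to loops whose $2k$ literals carry independent branches, truncated at that radius.

We must check that (5) describes the run in such a neighbourhood, whatever happens outside. Consider literals $\ell$ for which all the trees mentioned below lie strictly inside the neighbourhood. Define two times:

- $\tilde t(\ell)$ is the least clock of a selected literal of $I(\ell)$.
- $\hat T(\ell)$ is the least $c(s)$, $s\in I(\ell)$, such that $c(s)\le\tilde t(\bar u)$ for every $u\ne\ell$ on the path from $s$ to $\ell$.

The literals that imply $\bar s$ are those of the trees $I(\bar u)$ along this path, together with those that imply $\bar\ell$. Hence

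$$\tilde t(\ell)=[\hat T(\ell)\,|\,t(\bar\ell)]\ \ge\ \hat T(\ell).\tag{10}$$

By its definition, $\hat T$ satisfies (5) with $\tilde t(\bar u)$ in place of $\hat T(\bar u)$. For a child $u$ we have $t(u)=\tilde t(u)\ge\hat T(u)$. Apply (10) to $\bar u$. Either $\tilde t(\bar u)=\hat T(\bar u)$, or else

$$\tilde t(\bar u)\ge\hat T(\bar u)>t(u)\ge\hat T(u).$$

In both cases $[\hat T(u)|\tilde t(\bar u)]=[\hat T(u)|\hat T(\bar u)]$, so $\hat T$ satisfies (5) itself. Consequently, if the neighbourhood contains the finitely many trees involved in $T_{d+3}$, then $\hat T$ lies between $T_d$ and $T_{d+1}$ at the literals of the loop.

Let $\ell_*$ minimize $\hat T$ among the $2k$ literals of the loop. Each of these literals is implied only by literals of their $2k$ trees, so $t(\ell)\ge\hat T(\ell_*)$ for all of them. By (10), $\tilde t(\ell_*)=\hat T(\ell_*)$. All $2k$ literals imply $\bar y$, so $t(\bar y)=\hat T(\ell_*)$. Only the literals of $I(y)$ imply $y$, so

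$$t(y)=\tilde t(y)=[\hat T(y)\,|\,\hat T(\ell_*)].$$

This is finite exactly when $\ell_*=y$.

Now let $N$, then the radius, then $d$ tend to infinity, and recall that $\mathbb P(T_d\ne T_{d+1})\to0$. By (4), outside an event of vanishing probability, UC succeeds if and only if no tip minimizes $T_d$ on its loop. Given $F$, these conditions involve disjoint sets of clocks for different loops. Thus $P(F)$ is close in $L^1$ to the product of their conditional probabilities, and this product converges in law to (9).

### 4.2 The first two moments

From (9) and $\mathbb E\xi_{2k}=1/(2k)$,

$$\ln\mathbb E\mathcal P_\alpha=-\sum_{k\ge2}\frac{\alpha^k}{4k},\qquad
\ln\frac{\mathbb E\mathcal P_\alpha^2}{(\mathbb E\mathcal P_\alpha)^2}=\frac12\sum_{k\ge2}\alpha^k\,\mathbb E\xi_{2k}^2 .$$

The first sum gives the mean in (1). For the second, put $\beta_j=4^{-j}\binom{2j}j=\prod_{i\le j}(1-\frac1{2i})$. Iterating the exact relation of Lemma 1 gives

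$$\alpha^k\,\mathbb E\xi_{2k}^2=\sum_{j\ge k}\frac{\alpha^j}{4j^2}\,\frac{\beta_{j-1}}{\beta_{k-1}} .$$

By induction on $j$, $\sum_{k=2}^j1/\beta_{k-1}=\frac23(j/\beta_{j-1}-1)$. Therefore

$$\ln\frac{\mathbb E\mathcal P_\alpha^2}{(\mathbb E\mathcal P_\alpha)^2}=\frac1{12}\sum_{j\ge1}\alpha^j\Big(\frac1j-\frac{\beta_{j-1}}{j^2}\Big).$$

Integrate $\sum_j\beta_jx^j=(1-x)^{-1/2}$, divide by $x$, and integrate again. This yields

$$\sum_{j\ge1}\frac{\alpha^j\beta_{j-1}}{j^2}=4(1-\sqrt\epsilon)-4\ln\frac2{1+\sqrt\epsilon}.$$

Formula (1) follows, and Theorem 1 is proved. ∎

## 5 Critical exponents for 2-SAT

### 5.1 The scaling regime

As $\epsilon\to0$, the logarithm of (9) is dominated by the lengths $1\ll k\ll1/\epsilon$. We call *scaling regime* the limit $n\to\infty$, $n\epsilon\to0$.

**Lemma 2.** *For each $m$, $q_m(n)$ has a limit $q_m$ in the scaling regime.*

The proof is in Appendix A. The values that we need follow from Lemma 1.

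**Lemma 3.** *We have $q_2=1/3$, $q_3=1/5$, and $q_m\ge4/((m+1)(m+2))$ for all $m\ge2$.*

*Proof.* Iterating (8) gives

$$q_m(n)=\sum_{j\ge0}\frac{n\,\alpha^j}{(n+2j)^2}\,\mathbb P(B_{n+2j}=2)+O(1/n).\tag{11}$$

The coefficients have total mass tending to $1/2$. For fixed $A$, the terms with $j\le An$ lie in the scaling regime, and the others contribute $O(1/A)$.

For $m=2$ we have $\mathbb P(B_n=2)=1-q_2(n)$. So (11) gives $2q_2=1-q_2$, that is, $q_2=1/3$.

Let $m\ge3$. The event that a specified replica disagrees while all the others agree has probability $q_{m-1}(n)-q_m(n)$. These $m$ events are disjoint and imply $B_n=2$. When $m=3$ they exhaust that event. Hence

$$2q_m\ge m(q_{m-1}-q_m),$$

with equality for $m=3$. This gives $q_3=1/5$ and $q_m\ge\frac m{m+2}\,q_{m-1}$, and the bound follows by induction. ∎

### 5.2 Logarithmic moments

**Lemma 4.** *For all $n\ge2$, $\alpha<1$ and integers $r\ge1$,*

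$$\mathbb E|\ln(1-\xi_n)|\le\frac1n+\frac1{n-1},\qquad \mathbb E|\ln(1-\xi_n)|^r\le\frac{C_r}n .$$

*Proof.* Given the branches, let $S_\ell(\tau)$ be the probability that $T(\ell)>\tau$, and let $h_\ell=-S_\ell'/S_\ell$. By (5),

$$S_\ell(\tau)=e^{-\tau}\prod_{u\text{ child of }\ell}\Big(1-\int_0^\tau S_{\bar u}S_uh_u\Big).$$

The factor indexed by $u$ is at least $S_u(\tau)$. Taking logarithmic derivatives, we get $h_\ell\le1+\sum_uS_{\bar u}h_u$.

Iterating this inequality bounds $h_\ell(\tau)$ by the conditional mean of $Q_\tau$, the number of $s\in I(\ell)$ such that $T(\bar u)>\tau$ for every $u\neq\ell$ on the path from $s$ to $\ell$. Unconditionally, $Q_\tau$ is the size of a Galton–Watson tree with Poisson($\alpha G(\tau)$) offspring. The standard moments of this size give

$$\mathbb Eh_\ell\le(1-\alpha G)^{-1},\qquad \mathbb Eh_\ell^r\le C_r(1-\alpha G)^{1-2r}.$$

Let $\ell$ be the first root, and $M$ the least time of the other $n-1$ roots. Given the branches, $1-\xi_n$ is the mean of $\exp(-\int_0^Mh_\ell)$. By Jensen's inequality,

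$$|\ln(1-\xi_n)|\le\int_0^\infty h_\ell(\tau)\,\mathbb P(M>\tau\mid\text{branches})\,d\tau .$$

The two factors are independent. The second has mean $G^{n-1}$, hence $L^r$ norm at most $G^{(n-1)/r}$. By (7), $d\tau\le(1+G)(1-\alpha G)\,dg$.

For $r=1$ we obtain $\int_0^\infty(1+e^{-g})e^{-(n-1)g}dg$, which is the first bound. For general $r$, Minkowski's inequality bounds the $L^r$ norm by a constant times

$$\int_0^\infty(1-e^{-g})^{1/r-1}e^{-(n-1)g/r}\,dg=O(n^{-1/r}).\qquad∎$$

### 5.3 Final result for the exponents

Let $W_n$ have the size-biased law of $\xi_n$, defined by $\mathbb Ef(W_n)=n\,\mathbb E[\xi_nf(\xi_n)]$. Then $\mathbb EW_n^{m-1}=q_m(n)$. By Lemma 2, $W_n$ converges in law in the scaling regime, and its limit $W$ satisfies $\mathbb EW^{m-1}=q_m$. Lemma 3 gives the first two moments of $W$. By Lemma 4, every moment of $\ln(1-W_n)$ is uniformly bounded. In particular $W<1$ almost surely.

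Let $\phi(x)$ be either $1-(1-x)^\theta$ or $|\ln(1-x)|^r$. The quantity $n\,\mathbb E\phi(\xi_n)=\mathbb E[\phi(W_n)/W_n]$ is uniformly bounded. By uniform integrability it tends to $\mathbb E[\phi(W)/W]$ in the scaling regime. With $L=|\ln\epsilon|$, it follows that

$$\sum_{k\ge2}\frac{\alpha^k}2\,\mathbb E\phi(\xi_{2k})=\Big(\frac14\,\mathbb E\frac{\phi(W)}W+o(1)\Big)L,\tag{12}$$

because the terms with $k\le L$ or $k\ge1/(\epsilon L)$ contribute only $O(\ln L)$.

For the first choice of $\phi$, the left side of (12) is $-\ln\mathbb E\mathcal P_\alpha^\theta$. This proves (a).

For the second choice, it is the $r$-th cumulant of the compound Poisson variable $-\ln\mathcal P_\alpha$. All cumulants are thus of order $L$. This gives the convergence in (b) and the Gaussian limit in (c).

Finally, Lemma 4 gives $4\kappa\le2$, and Lemma 3 gives

$$4\kappa=\sum_{m\ge1}\frac{q_m}m\ge1+\sum_{m\ge2}\frac4{m(m+1)(m+2)}=\frac43 .$$

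Theorem 2 is proved. ∎

## 6 The power law class at criticality

We now allow longer clauses and work at finite $N$, without using the local limit. We construct a test function $Y\ge0$ whose typical value is much larger than $\mathbb E[PY]/\mathbb EP$. Markov's inequality for $PY$ then forces $P$ to be typically small.

### 6.1 The cost of planted lollipops

A *lollipop* of type $(k,b)$ is a loop of length $k$ with tip $y$, together with a *stick* $s_b\to\dots\to s_1\to s_0=y$ on $b\ge0$ further variables. It has $k+b$ variables and $k+b$ clauses. Define

$$\sigma(k,b)=\prod_{j=k}^{k+b}\Big(1-\frac1{2j}\Big)\le\Big(1+\frac bk\Big)^{-1/2}.$$

The inequality follows from $(1-\frac1{2j})^2\le\frac j{j+1}$. By induction on $b$,

$$2(k+b)\,\sigma(k,b)=2k-1+\sum_{i=0}^{b-1}\sigma(k,i).\tag{13}$$

**Lemma 5.** *For any $N$, any $\rho_2,\dots,\rho_K$, and any family $\mathcal H$ of lollipops on disjoint sets of variables,*

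$$\mathbb E\,P(F\cup\mathcal H)\le\mathbb EP(F)\prod_{H\in\mathcal H}\sigma(k_H,b_H).$$

*Proof.* Run UC on $F\cup\mathcal H$, and split each step into two halves. The first half consists of the free choice, if any, and of the hits coming from $F$. The second adds the unit clauses coming from $\mathcal H$.

The first half moves $R$ exactly as in Section 2.2. It therefore preserves the mean of $V_t(R)$, taken to be zero after failure. The second half can only kill the run or increase $R$. By (2), it does not increase $V_t(R)$.

Condition on the move of $R$ in the first half. By symmetry, the literals activated in this half can be generated one at a time, each uniform among the literals of the inactive variables. Give each lollipop the initial weight $\sigma(k,b)$. When the generated literal is one of the $2(k+b)$ literals on its variables, update the lollipop as follows.

- If the literal is one of $s_0,\dots,s_b$, retire the lollipop with weight $0$.
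- If it is $\bar s_i$ with $i\ge1$, shorten the stick to length $i-1$ and set the weight to $\sigma(k,i-1)$.
- If it is one of the other $2k-1$ literals, retire the lollipop with weight $1$.

By (13), each update preserves the mean of the product of the weights, provided that the variables of unretired lollipops are all inactive. This remains true throughout. Indeed, the only planted clause joining a shortened lollipop to other variables is $\bar s_i\vee s_{i-1}$, and $\bar s_i$ is pending or true. So the second half of a step never activates a variable of an unretired lollipop.

The product of $V_t(R)$ and the weights is therefore a supermartingale. Its initial value is the claimed bound. At the end of a successful run, $V=1$ and every lollipop has been retired. No weight is zero, because $s_0,\dots,s_b$ are false in every solution. The final value is thus the indicator of success. ∎

### 6.2 The test function

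Assume $2N\rho_2=1+O(N^{-1/3})$, and fix a small $\delta>0$. We use the types with

$$N^\delta\le k\le N^{1/3-2\delta},\qquad0\le b\le D:=N^{1/3-\delta}.$$

Let $\Lambda=\sum_k1/k\sim(\frac13-3\delta)\ln N$, the sum being over this range. Uniformly in the type, the expected number of lollipops of that type in $F$ is

$$\tfrac12(2\rho_2)^{k+b}N(N-1)\cdots(N-k-b+1)=\tfrac12+o(1).$$

Put $w_{kb}=\frac34k^{-2}(1+b/k)^{-5/2}$. Comparing sums with integrals gives, uniformly in $k$,

$$\sum_bw_{kb}\sim\frac1{2k},\qquad
\sum_b\frac{w_{kb}}{\sqrt{1+b/k}}\sim\frac3{8k},\qquad
\sum_{b,b'}w_{kb}w_{kb'}\big(1+\min(b,b')\big)\sim\frac1{8k}.\tag{14}$$

The last constant is $\int_0^\infty\frac14(1+x)^{-3}dx$.

*Tag* each possible lollipop of type $(k,b)$ with probability $\Lambda w_{kb}$, independently of the other lollipops and of $F$. Call a lollipop *visible* if it is tagged and contained in $F$. The purpose of tagging is to leave so few lollipops that they do not overlap accidentally. Define

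$$Y=\sum_{\mathcal H}\Lambda^{-|\mathcal H|},$$

where $\mathcal H$ ranges over the families, possibly empty, of visible lollipops on disjoint sets of variables.

Conditioned on containing $\mathcal H$, the formula has the law of $F\cup\mathcal H$. Lemma 5 and (14) therefore give

$$\mathbb E[PY]\le\mathbb EP\cdot\exp\Big(\big(\tfrac12+o(1)\big)\sum_{k,b}w_{kb}\,\sigma(k,b)\Big)\le\mathbb EP\cdot e^{(3/16+o(1))\Lambda}.\tag{15}$$

### 6.3 Its typical value, and the final result

View lollipops as graphs, with variables as vertices and clauses as edges. Call two lollipops *tangled* if their intersection has a connected component that is a tree, possibly a single vertex. Two lollipops that are not tangled are either disjoint, or share their loop, an initial part of their sticks, and nothing else.

**Lemma 6.** *The expected number of tangled pairs of visible lollipops tends to zero.*

The proof is in Appendix B. Let $\mathcal E$ be the event that there is no such pair, so that $\mathcal E$ holds w.h.p. For a loop $C$, let $x_C$ be the number of visible lollipops with loop $C$, divided by $\Lambda$. Put $X=\sum_Cx_C$ and $U=\sum_Cx_C^2$. On $\mathcal E$,

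$$Y=\prod_C(1+x_C)\ge e^{X-U/2}.\tag{16}$$

We compare $X$ and $U$ with their analogues in an idealized model. For each $k$, take a Poisson($1/2$) number of loops. Attach to each tip an independent Poisson(1) Galton–Watson tree, and tag its vertices of generation $b\le D$ with probability $\Lambda w_{kb}$. Define $\tilde x$, $\tilde X$ and $\tilde U$ as above.

A bounded number of pairwise untangled lollipops form disjoint loops carrying trees. The expected number of labelled copies of such a shape is $2^{-\#\text{loops}}$ in the idealized model. In $F$ it is at most

$$2^{-\#\text{loops}}(2N\rho_2)^{\#\text{clauses}}=(1+o(1))\,2^{-\#\text{loops}}.$$

Expand powers of $X$ and $U$ as sums over tuples of lollipops. For each fixed $r$, we obtain

$$\mathbb EX^2\le(1+o(1))\,\mathbb E\tilde X^2+o(1),\qquad
\mathbb E[U^r\mathbf 1_{\mathcal E}]\le(1+o(1))\,\mathbb E\tilde U^r .\tag{17}$$

The additive term in the first bound accounts for the tangled pairs, by Lemma 6.

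The generation sizes $Z_b$ of a Poisson(1) tree satisfy

$$\mathbb EZ_b=1,\qquad\mathbb EZ_bZ_{b'}=1+\min(b,b'),\qquad\mathbb EZ_b^r\le C_r(1+b)^{r-1}.$$

By Minkowski's inequality, $z=\sum_bw_{kb}Z_b$ has $\mathbb Ez^r=O(1/k)$ for each $r\ge1$. Given the tree, $\Lambda\tilde x$ is a sum of independent indicators with mean $\Lambda z$. Hence $\mathbb E\tilde x^r\le\mathbb Ez^r+O(1/(k\Lambda))$.

Each cumulant of the compound Poisson variables $\tilde X$ and $\tilde U$ is therefore $O(\Lambda)$. Moreover, by (14),

$$\mathbb EX\sim\mathbb E\tilde X\sim\frac\Lambda4,\qquad\mathbb E\tilde U\le(1+o(1))\frac\Lambda{16}.$$

By (17) and Chebyshev's inequality, $X/\Lambda\to1/4$ in probability. Also $\mathbb E[U^r\mathbf 1_{\mathcal E}]\le(1+o(1))(\Lambda/16)^r$ for every fixed $r$, so $U\le(1/16+o(1))\Lambda$ w.h.p. By (16), w.h.p.

$$Y\ge e^{(7/32-o(1))\Lambda}.$$

Markov's inequality gives $PY\le\Lambda\,\mathbb E[PY]$ w.h.p. Together with (15), this yields

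$$P(F)\le e^{-(1/32-o(1))\Lambda}\;\mathbb EP(F)\le N^{-1/96+\delta}\;\mathbb EP(F)\qquad\text{w.h.p.}$$

For 2-SAT, use (3) and $\frac1{12}+\frac1{96}=\frac3{32}$. Since $\delta$ is arbitrary, Theorem 3 is proved. ∎

## 7 Discussion and perspectives

### 7.1 Does the probability of success concentrate for 3-SAT?

**Proposition 4.** *For random 3-SAT at any fixed ratio $\alpha>0$, with independent clauses or a fixed number of clauses, there is no deterministic sequence $u_N>0$ such that $P(F)/u_N\to1$ in probability.*

*Proof.* Consider the connected components of $F$ made of two clauses on four variables. Their number is asymptotically Poisson with positive mean. If there is one, choose it by a rule that ignores signs. Given everything else, its signs are uniform.

The probability $P$ is a product over components. The chosen component contributes the factor $1$ if it is $(x\vee y\vee u)\wedge(x\vee y\vee v)$. It contributes a fixed factor less than $1$ if it is $(x\vee y\vee u)\wedge(x\vee\bar y\vee v)$, since UC fails when it first sets $u$, $v$ and $x$ to False. Each case has conditional probability at least $2^{-6}$, and $P/u_N$ cannot be close to $1$ in both. ∎

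For $\alpha<8/3$ the mean has a positive limit [1,4]. The width of the distribution of $P(F)$ therefore does not vanish, contrary to the reading of the data in [3]. We do not know whether, at $\alpha=8/3$, typical and average values differ by more than a factor that is bounded in probability. Section 6 does not apply there, because the critical 2-clauses are produced by the run and are not part of the input.

### 7.2 Universality and the typical exponent

The exponents of Theorem 2 are not determined by the UP rule alone. Suppose that each free choice sets the first unset variable to True. The chain of Section 2.2 is unchanged, and so is the mean. But now $P(F)\in\{0,1\}$, and all moments vanish with the exponent $1/4$.

Two questions remain open. The first is the value of $\kappa$: our use of (11) determines $q_2$ and $q_3$, but only bounds the higher $q_m$. The second is the true exponent inside the window. Substituting $\epsilon=N^{-1/3}$ in Theorem 2 suggests that a typical satisfiable critical 2-SAT formula has $P(F)=N^{-\kappa/3+o(1)}$, with $\kappa/3$ between $1/9$ and $1/6$. We have proved only the upper bound $N^{-3/32+o(1)}$.

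## Appendix A: Existence of the scaling limit

We prove Lemma 2. All limits are taken in the scaling regime. Multiply all times by $n^2$, fix $t>0$, and replace every rescaled time larger than $t$ with $\infty$. This truncation commutes with the recursion defining $T_d$. Let $\mathbf T_d$ be the resulting vector for $m$ replicas.

**Convergence at fixed depth.** We claim that $n\,\mathbb P(\mathbf T_d\in\cdot)$, restricted to vectors with some finite coordinate, converges weakly to a finite measure $\mu_d$ whose marginals have no atoms in $[0,t]$. Here $n$ need not be an integer. The claim holds for $d=0$, with $\mu_0=0$. Assume it for $d$.

*Mark* a literal if one of its $m$ rescaled clocks is at most $t$. The probability $\pi$ that $I(\ell)$ contains a mark satisfies

$$1-\pi=\exp(-mt/n^2-\alpha\pi).$$

Since $n\epsilon\to0$, we get $n\pi\to a:=\sqrt{2mt}$.

Given that there is a mark, the subtree spanned by the root and the marks is a Galton–Watson tree. Each of its vertices has a mark with probability $1-e^{-mt/n^2}$ and Poisson($\alpha\pi$) children, conditioned on having a mark or a child. A vertex is thus

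- a marked leaf with probability $\sim a/(2n)$;
- unmarked with two children with probability $\sim a/(2n)$;
- unmarked with one child otherwise, up to probability $O(n^{-2})$.

With lengths divided by $n$, this subtree converges to a critical binary tree with independent exponential edge lengths, which is almost surely finite. In the limit each leaf carries one clock, uniform in $[0,t]$, in a uniformly chosen replica.

The vectors $\mathbf T_d(\bar u)$ along the subtree are i.i.d. and independent of it. By the induction hypothesis, those with a finite coordinate converge to a Poisson process on the limit tree, of intensity (length)$\,\otimes\,\mu_d$. The vector $\mathbf T_{d+1}(\ell)$ is obtained from these finitely many data by comparisons, and ties have probability zero in the limit. The claim follows for $d+1$.

The vectors $\mathbf T_d$ of $n$ independent branches therefore converge to a Poisson process of intensity $\mu_d$.

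**The marginals.** Replacing $n$ with $n/\sqrt x$ in the claim shows that $n\,g_d(x/n^2)\to A_d\sqrt x$ for some constant $A_d$. By monotonicity, the convergence is locally uniform in $x$. Write (6) as

$$\tau=\int_0^\tau(1-\alpha e^{-g_d-g_{d+1}})\,dg_{d+1},$$

and take $\tau=n^{-2}$. In the limit, $A_{d+1}(A_d+A_{d+1})=2$, that is,

$$A_{d+1}=\tfrac12\Big(\sqrt{A_d^2+8}-A_d\Big).$$

This map is a contraction of $[0,\infty)$ with fixed point $1$. So $A_d>0$ for $d\ge1$, and $A_d\to1$.

In a given replica, the least of the $n$ times is finite after truncation with limiting probability $1-e^{-A_d\sqrt t}$. Letting $t\to\infty$ shows that the analogue of $q_m(n)$ defined with $T_d$ has a limit, for each $d\ge1$.

**Removing the depth restriction.** For odd $d$ we have $T_d\le T\le T_{d+1}$. The winners for $T_d$ and for $T$ agree if some branch has its $T_{d+1}$ below the $T_d$ of all the others. These $n$ events are disjoint. Their total probability is $n\int G_d^{\,n-1}|dG_{d+1}|$, whose lower limit is at least

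$$\int_0^\infty e^{-A_dx}A_{d+1}\,dx=\frac{A_{d+1}}{A_d}.$$

The upper and lower limits of $q_m(n)$ thus differ by at most $2m(1-A_{d+1}/A_d)$, which tends to zero as $d\to\infty$. ∎

## Appendix B: Counting tangled pairs

We prove Lemma 6. Fix a lollipop $H$ of type $(k,b)$, and condition on $H\subset F$. Consider the lollipops $H'$ of type $(k',b')$ such that $H\cap H'$ has exactly $j\ge1$ tree components. Any other component contains the loop of both lollipops, so it has as many edges as vertices. Hence, if $H'$ has $v$ variables outside $H$, it has $v+j$ clauses outside $H$.

The tip is the only vertex of a lollipop that can have degree three. So a tree component is either a path or a tripod centred at both tips. A path is specified by its length, its starting positions in $H$ and in $H'$, and boundedly many choices of direction and sign. A tripod is specified by three lengths and boundedly many such choices. This gives $O(D^3)$ possibilities per tree component.

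If the loops coincide, then $k=k'$, and the component containing the loop has $O(1+\min(b,b'))$ possibilities.

The new literals can be chosen in at most $(2N)^v$ ways, and the new clauses are present with probability $\rho_2^{v+j}$. Since $v\le2D$, we have $(2N\rho_2)^v=1+o(1)$. The conditional expected number of $H'\subset F$ of type $(k',b')$ tangled with $H$ is therefore at most

$$\big[1+\mathbf 1_{k=k'}(1+\min(b,b'))\big]\sum_{j\ge1}\Big(\frac{C_0D^3}N\Big)^j$$

for an absolute constant $C_0$. The sum is $O(N^{-3\delta})$.

Multiply by the tagging probability $\Lambda^2w_{kb}w_{k'b'}$ and by the expected number of lollipops of type $(k,b)$. Summing over types with (14) gives a total of $O(\Lambda^4N^{-3\delta})=o(1)$. ∎
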